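# The optimal annealing path for estimating normalizing constants: an exact solution without perfect sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Annealing estimates a normalizing constant by moving particles along a path of distributions from a proposal to a target. The best path is known when every intermediate distribution can be sampled perfectly. We solve the problem for annealed importance sampling (AIS) with Langevin dynamics, where the particles lag behind the path. For smooth positive densities in any dimension and any duration $T$, one borderline case excepted, we find the least variance over all paths and construct a path that attains it. The least second moment of the weight equals that of the best normalizing flow, when a displacement of length $r$ is penalized by the factor $e^{2r^2/T}$. The solution extends to the other positive moments of the weight, and the classical minimum-dissipation formula is a limiting case. It has three consequences. First, with a Gaussian proposal there is a sharp duration below which every path has infinite variance, and this duration is infinite unless the target is sub-Gaussian. Second, noise-contrastive estimation (NCE) has no such threshold, and its optimal error with $N$ long runs is $2W_2^2/(NT)$, where $W_2$ is the Wasserstein distance. Third, for product distributions we obtain the exact rates at which the optimal errors of AIS and NCE grow with the dimension.

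## 1 Introduction

Bayesian evidences, likelihoods of energy-based models and free energies are all normalizing constants. A standard way to compute them is annealed importance sampling [1, 2]. A particle is drawn from a tractable proposal, moved by Markov dynamics whose equilibrium is gradually deformed into the target, and given a weight whose expectation is the normalizing constant. Every deformation, or *path*, gives an unbiased estimator, so one would like to use the path of least variance.

Chehab, Hyvärinen and Risteski [3], building on Gelman and Meng [4], study this choice under *perfect sampling*, in which exact independent draws are available all along the path. They find that importance sampling and NCE perform equally well on a finely discretized path. They also find that a reweighted arithmetic path has error about $\pi^2/N$, however far the target is from the proposal. They point out that this leaves open the original setting of AIS, where the chain has not converged and its marginals are intractable.

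For Langevin dynamics, optimal transport gives the path that maximizes the expected *logarithm* of the weight [5, 6]. This does not determine the variance, which can be dominated by rare trajectories. The variance problem was raised in [6], and has been studied numerically [7] and near equilibrium [8]. To our knowledge it has remained unsolved. We show the following.

1. We determine the least variance of AIS over all paths of a given duration, and an optimal path (Theorems 1 and 2). No mixing condition, log-concavity or slow-annealing limit is needed.
2. We determine how long annealing must run for a finite variance to be possible (Theorem 3), and the optimal error of long paths (Theorem 4). The equivalence of importance sampling and NCE holds for light tails and fails on every path for heavy tails.
3. We obtain the exact exponents of the optimal AIS and NCE errors for product distributions (Theorem 5). We also extend the lower bound to auxiliary variables and to underdamped dynamics (Theorem 6).

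## 2 Background

Throughout, the proposal $p_0$ and the target $p_1=f_1/Z_1$ are $C^\infty$, strictly positive probability densities on $\mathbb R^d$. The goal is to estimate $Z_1$.

**Divergences.** The order $\alpha$ always lies in $(0,\infty)\setminus\{1\}$. For equivalent laws $P$ and $Q$, the Rényi divergence and the harmonic overlap are

$$D_\alpha(Q\|P)=\frac1{\alpha-1}\log\int P^{1-\alpha}Q^\alpha,\qquad \mathrm{HM}=\int\frac{2PQ}{P+Q}.$$

We write $W_2^2$ for the least value of $\mathbb E|X-Y|^2$ over couplings of $p_0$ and $p_1$.

**Estimators and their error.** Suppose that $w=Z_1\,dQ/dP$ can be evaluated. Table 1 lists four classical estimators of $Z_1$ [9, 10, 11], which are the four analysed in [3]. The *error* $\mathcal E$ is the asymptotic variance of $\sqrt N\log(\hat Z_1/Z_1)$. For importance sampling, $\mathcal E/N$ is also the exact relative mean squared error at every $N$.

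| Name | Draws | Estimator | Error $\mathcal E$ |
|---|---|---|---|
| IS | $N$ from $P$ | $\hat{\mathbb E}_P\,w$ | $e^{D_2(Q\Vert P)}-1$ |
| RevIS | $N$ from $Q$ | $1/\hat{\mathbb E}_Q\,w^{-1}$ | $e^{D_2(P\Vert Q)}-1$ |
| Geometric bridge (GB) | $N/2$ from each | $\hat{\mathbb E}_P\,w^{1/2}/\hat{\mathbb E}_Q\,w^{-1/2}$ | $4(e^{D_{1/2}(Q\Vert P)}-1)$ |
| NCE | $N/2$ from each | implicit | $4(1/\mathrm{HM}-1)$ |

*Table 1: Estimators of $Z_1$. Hats on expectations denote sample averages.*

The inequality of means and Cauchy–Schwarz give $(\int\sqrt{PQ})^2\le \mathrm{HM}\le\int\sqrt{PQ}$. Hence

$$4\big(e^{D_{1/2}/2}-1\big)\le \mathcal E_{\rm NCE}\le\mathcal E_{\rm GB}.\tag{1}$$

## 3 Annealed estimators with Langevin dynamics

**Paths.** Fix a duration $T>0$. Let $(\pi_t)_{t\in[0,T]}$ be positive integrable functions on $\mathbb R^d$, not necessarily normalized. We assume that for some $0=t_0<\dots<t_K=T$, the function $(t,x)\mapsto\pi_t(x)$ is smooth on each $[t_{k-1},t_k]\times\mathbb R^d$. It may jump at the times $t_k$, and it need not start at $p_0$ or end at $f_1$.

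The *forward run* is

$$dX_t=\nabla\log\pi_t(X_t)\,dt+\sqrt2\,dB_t,\qquad X_0\sim p_0,$$

and $P$ denotes the law of its trajectory. The *backward run* starts from $p_1$ and uses $\pi_{T-t}$. The law of its trajectory, read in reverse, is $Q$. We call $(\pi_t)$ a *path* if almost surely neither run explodes. This is automatic when $\pi_t$ is piecewise constant in time (Appendix B), which is ordinary AIS with $K$ Langevin transitions.

**Weights.** The AIS weight of a trajectory is

$$w=\frac{\pi_{0+}(X_0)}{p_0(X_0)}\;\exp\Big(\int_0^T\partial_t\log\pi_t(X_t)\,dt\Big)\prod_{k=1}^{K-1}\frac{\pi_{t_k+}(X_{t_k})}{\pi_{t_k-}(X_{t_k})}\;\frac{f_1(X_T)}{\pi_{T-}(X_T)}.\tag{2}$$

Crooks' relation [12], rederived in Appendix A, states that $w=Z_1\,dQ/dP$. Table 1 therefore applies to trajectories. Its first row is AIS, and its last row is annealed NCE, also known as the Bennett–Crooks estimator.

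**Hyperparameters.** The design choices are the path, its duration and the estimator. Below, $\mathcal E^*(T)$ is the infimum of an estimator's error over all paths of duration $T$.

## 4 Statistical analysis of the design choices

### 4.1 Path, $(\pi_t)$

For $u:\mathbb R^d\to\mathbb R$, define the Hopf–Lax transform by $u_0=u$ and

$$u_t(y)=\inf_x\Big\{u(x)+\frac{|x-y|^2}{t}\Big\}.$$

Our results are expressed through the quantity

$$\Lambda_\alpha(T)=\sup_{u\text{ bounded Lipschitz}}\Big\{\frac{\alpha}{\alpha-1}\log\mathbb E_{p_1}e^{(\alpha-1)u_T}-\log\mathbb E_{p_0}e^{\alpha u}\Big\}.\tag{3}$$

With $u$ in place of $u_T$, this is the variational formula for $D_\alpha(p_1\|p_0)$ [13], which governs estimation without annealing.

**Theorem 1 (Lower bound for every path).** *For every $\alpha$ and every path of duration $T$,*

$$D_\alpha(Q\|P)\ge\Lambda_\alpha(T).$$

The proof, in Appendix A, avoids computing the marginals of either run. We add the force $\alpha\nabla u_t$ to the forward run and $(\alpha-1)\nabla u_t$ to the backward run, and tilt their initial laws accordingly. Call the resulting laws $\tilde P$ and $\tilde Q$. When $u_t$ is smooth, the ratio of $P^{1-\alpha}Q^\alpha$ to $\tilde P^{1-\alpha}\tilde Q^\alpha$ depends on neither the trajectory nor the path. The bound follows, and it is an equality if the path makes $\tilde P$ and $\tilde Q$ the same probability measure.

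Such a path exists. Let $\alpha_c=\sup\{\alpha:\Lambda_\alpha(T)<\infty\}$. We always have $\alpha_c\ge1$.

**Theorem 2 (Optimal path).** *Let $\alpha<\alpha_c$. There is a smooth function $u$ such that $x\mapsto x+\frac T2\nabla u(x)$ is a diffeomorphism of $\mathbb R^d$, is the gradient of a convex function, and pushes $r_0$ to $r_1$, where these are the probability densities*

$$r_0\propto p_0\,e^{\alpha u},\qquad r_1\propto f_1\,e^{(\alpha-1)u_T}.$$

*Let $\rho_t$ be the image of $r_0$ under $x\mapsto x+\frac t2\nabla u(x)$. Then*

$$\pi_t=\rho_t\,e^{-(\alpha-\frac12)u_t}\tag{4}$$

*is a path, and it has $D_\alpha(Q\|P)=\Lambda_\alpha(T)$. Moreover,*

$$\Lambda_\alpha(T)=\min_S\ \frac1{\alpha-1}\log\mathbb E_{x\sim p_0}\Big[w_S(x)^\alpha\,e^{\alpha(\alpha-1)|S(x)-x|^2/T}\Big],\tag{5}$$

*where $S$ ranges over diffeomorphisms of $\mathbb R^d$ and $w_S(x)=p_1(S(x))\,|\det\nabla S(x)|/p_0(x)$.*

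This is proven in Appendix B. For $\alpha>\alpha_c$, Theorem 1 shows that every path has $D_\alpha=\infty$. The least divergence is therefore $\Lambda_\alpha(T)$ at every order except possibly $\alpha_c$. Taking $\alpha=2$, and assuming only $\alpha_c\ne2$, we get

$$\boxed{\ \min_{\text{paths}}\ \mathbb E_P\Big[\frac{w^2}{Z_1^2}\Big]=\sup_u\frac{(\mathbb E_{p_1}e^{u_T})^2}{\mathbb E_{p_0}e^{2u}}=\min_S\ \mathbb E_{p_0}\Big[w_S^2\;e^{2|S(x)-x|^2/T}\Big].\ }$$

Here $w_S$ is the normalized importance weight of the flow $S$. The best annealing path thus performs exactly as well as the best flow that pays a penalty for displacement. Exchanging $p_0$ and $p_1$ solves the problem for RevIS. Taking $\alpha=\frac12$ gives, with no exception,

$$\mathcal E^*_{\rm GB}(T)=4\big(e^{\Lambda_{1/2}(T)}-1\big).$$

For GB, the path (4) is the displacement interpolation between $r_0$ and $r_1$. For AIS it carries the additional factor $e^{-3u_t/2}$. At every order,

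$$\pi_{0+}\propto p_0\,e^{u/2},\qquad \pi_{T-}\propto f_1\,e^{-u_T/2}.$$

So the path jumps at both ends unless $p_0=p_1$, in agreement with the numerical findings of Geiger and Dellago [7].

### 4.2 Duration, $T$

Importance sampling fails when the target has much heavier tails than the proposal. One might hope to repair this with heavy-tailed intermediate distributions. The next theorem determines when any path can do so.

**Theorem 3 (Sharp threshold for finite variance).** *Let $p_0=\mathcal N(0,I)$ and*

$$s^2=\inf\{r>0:\mathbb E_{p_1}e^{|x|^2/(2r)}<\infty\}\in[0,\infty].$$

*For $\alpha>1$, a path with $\mathbb E_Pw^\alpha<\infty$ exists if $T>2(\alpha-1)s^2-2\alpha$, and none exists if $T<2(\alpha-1)s^2-2\alpha$. In particular, the threshold for AIS to have finite variance is $T=2s^2-4$.*

A target with exponential or polynomial tails has $s=\infty$. Every moment of $w$ of order above one is then infinite, whatever the path and its duration. Estimators that use both runs are not affected.

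**Theorem 4 (Optimal error of long paths).** *Assume $W_2<\infty$. For every $T$,*

$$\mathcal E^*_{\rm NCE}(T)\le\mathcal E^*_{\rm GB}(T)\le4\big(e^{W_2^2/(2T)}-1\big).$$

*For both NCE and GB,*

$$\lim_{T\to\infty}T\,\mathcal E^*(T)=2W_2^2.$$

*The same limit holds for IS and RevIS if $e^{\kappa|x|^2}$ is integrable under $p_0$ and $p_1$ for some $\kappa>0$.*

The Wasserstein distance thus takes the place that the Fisher–Rao distance has under perfect sampling. For a Gaussian proposal and a logistic target, the optimal NCE error decays like $1/T$, while the AIS variance stays infinite.

### 4.3 Estimator: importance sampling or NCE

We next fix the duration and let the dimension grow.

**Theorem 5 (Exact exponents in high dimension).** *Take the proposal $p_0^{\otimes n}$ and the target $p_1^{\otimes n}$. Allow all paths on $\mathbb R^{nd}$, including those that couple the factors, and let $\Lambda_\alpha$ and $\alpha_c$ refer to a single factor. If $\alpha_c\neq2$, then $1+\mathcal E^*_{\rm IS}(T)=e^{n\Lambda_2(T)}$. In all cases,*

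$$\lim_{n\to\infty}\frac1n\log\big(1+\mathcal E^*_{\rm NCE}(T)\big)=\sup_{0<\alpha<1}(1-\alpha)\Lambda_\alpha(T).$$

### 4.4 Auxiliary variables and momentum

Consider the underdamped dynamics with friction $\gamma>0$,

$$dX_t=V_t\,dt,\qquad dV_t=\nabla\log\pi_t(X_t)\,dt-\gamma V_t\,dt+\sqrt{2\gamma}\,dB_t,$$

with a standard Gaussian initial velocity. Define $P$ and $Q$ as before, flipping the velocities when the backward run is read in reverse. These are the laws that appear in Crooks' relation for this dynamics [14, Ch. 4].

**Theorem 6 (Extensions of the lower bound).**

*(a) Let a proposal and a target on $\mathbb R^{d+d'}$ have marginals $p_0$ and $p_1$ on $\mathbb R^d$. Every path of duration $T$ between them satisfies $D_\alpha(Q\|P)\ge\Lambda_\alpha(T)$.*

*(b) If neither underdamped run explodes, then $D_\alpha(Q\|P)\ge\Lambda_\alpha(T/\gamma)$.*

Theorems 3 to 6 are proven in Appendix C.

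## 5 Gaussian examples

Let $p_0=\mathcal N(0,I)$. The following optima are over all paths, Gaussian or not. They are derived in Appendix D.

**Change of mean.** For $p_1=\mathcal N(m,I)$,

$$\Lambda_\alpha(T)=\frac{\alpha|m|^2}{T+2},\qquad \pi_t\propto\mathcal N\Big(\frac{t+1}{T+2}\,m,\ I\Big).$$

This is the minimum-dissipation protocol of [5], which is therefore optimal at every order. The NCE exponent of Theorem 5 is one eighth of the AIS exponent.

**Change of scale.** For $p_1=\mathcal N(0,\sigma^2I)$,

$$1+\tfrac14\mathcal E^*_{\rm GB}=\Big(\frac{\sqrt{(T+1)(T+\sigma^2)}-\sigma}{T}\Big)^{d}.\tag{6}$$

If $T>2\sigma^2-4$, then also

$$1+\mathcal E^*_{\rm IS}=\Big(\max_{z>0}\ \sigma^4z^2\Big[\frac2{\sigma^2}-z^2-\frac{4(1-z)^2}{T}\Big]\Big)^{-d/2}.\tag{7}$$

For fixed $\sigma\neq1$, equations (1) and (6) and the inequality $D_2\ge D_{1/2}$ show that each of the four estimators needs $T$ at least of order $d$ to have bounded error. No path retains the dimension-free error of perfect sampling. For $d=50$, $\sigma^2=1/4$ and $T=1$, the optimal AIS error is about $2.3\times10^4$ and the optimal GB error is about $194$.

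## 6 Related work and Limitations

The closest work is that of Aurell, Mejía-Monasterio and Muratore-Ginanneschi [6]. Following the solvable examples of Schmiedl and Seifert [5], they minimize the mean dissipated work $\mathrm{KL}(P\|Q)$ by optimal transport. They also write formal optimality conditions for the variance of the estimator, which they leave unsolved. Letting $\alpha\to1$ in the objective of (3) gives the dual form of $\inf_r\{\mathrm{KL}(r\|p_0)+W_2^2(r,p_1)/T\}$, which is their result applied to the backward run.

Other analyses concern slow annealing or a given path. Blaber and Sivak [8] optimize estimators near equilibrium, and [15] proves a central limit theorem for dense annealing with fast-mixing kernels. Guo, Tao and Chen [16] show that a duration $32\mathcal A/\varepsilon^2$ gives relative error $\varepsilon$ with probability $3/4$, where $\mathcal A$ is the Wasserstein action of the path. This is compatible with Theorem 3, since an estimator of infinite variance can still be accurate with high probability.

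Several ingredients come from elsewhere. Tilting by Hamilton–Jacobi subsolutions is the idea behind the Davies–Gaffney bound and the integral maximum principle for heat kernels [17, 18]. The equality of forward and backward diffusions in Lemma 4 is Nelson's relation [19], which also underlies escorted annealing [20, 21]. The first-variation argument in Appendix B follows Gangbo [22]. For $\alpha<1$, formula (3) is the dual of an entropy-transport problem in the sense of Liero, Mielke and Savaré [23].

Our results identify the limits of annealing, and do not give an efficient way to find the optimal path. Computing (4) requires solving a transport problem, and for AIS the resulting map would do at least as well if used directly as a flow. Any test function in (3), however, certifies a lower bound for every path, including a learned one. We measure cost in continuous time, without discretization error. Resampling, escorting maps and long-range jumps are outside the model. We do not settle the order $\alpha=\alpha_c$. For NCE the optimum is exact in the limits of Theorems 4 and 5, and is otherwise bracketed by (1).

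## 7 Conclusion

The choice of an annealing path can be solved exactly without assuming perfect sampling. With Langevin dynamics, annealing optimally for a time $T$ amounts to applying the Hopf–Lax transform inside the variational formula for the Rényi divergence. The optimal path is a tilted displacement interpolation between tilted endpoints. For light tails and long paths, AIS is as efficient as NCE. For a heavy-tailed target and a Gaussian proposal, no path gives AIS a finite variance, and one must change the proposal, the dynamics or the estimator.

# Appendices

We write $c(x,y)=|x-y|^2/T$ and

$$A(u)=\mathbb E_{p_0}e^{\alpha u},\qquad B(v)=\mathbb E_{p_1}e^{(\alpha-1)v},\qquad J_\alpha(u,v)=\frac\alpha{\alpha-1}\log B(v)-\log A(u).$$

The functional $J_\alpha$ decreases in $u$, increases in $v$, and is unchanged when the same constant is added to both.

## A The lower bound

Let $\mathbb W$ be the law of $X_0+\sqrt2B_t$ on $C([0,T];\mathbb R^d)$, with $X_0$ distributed according to Lebesgue measure. It is $\sigma$-finite and invariant under time reversal. We identify measures with their densities relative to $\mathbb W$.

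Let $g_t(x)$ be piecewise smooth as in Section 3, and let $q$ be a probability density. Denote by $\mathsf F[q,g]$ the law of the forward run with drift $\nabla g_t$ and initial law $q$, restricted to the event of no explosion. Define $\mathsf B[q,g]$ in the same way for the backward run. Both have mass at most one. Set

$$Y_g=\sum_{k=1}^K\big[g_{t_k-}(X_{t_k})-g_{t_{k-1}+}(X_{t_{k-1}})\big]-\int_0^T\partial_tg_t(X_t)\,dt,$$

$$U_g=\int_0^T\Big(\tfrac12\Delta g_t+\tfrac14|\nabla g_t|^2\Big)(X_t)\,dt.$$

**Lemma 1 (Densities of the runs).** *We have*

$$\mathsf F[q,g]=q(X_0)\,e^{Y_g/2-U_g},\qquad \mathsf B[q,g]=q(X_T)\,e^{-Y_g/2-U_g}.$$

*Proof.* On trajectories that stay in a fixed open ball, the drift can be replaced by a bounded one. There, Girsanov's theorem gives the density

$$q(X_0)\exp\Big(\tfrac12\int\nabla g\cdot dX-\tfrac14\int|\nabla g|^2dt\Big).$$

Every trajectory that does not explode stays in some ball, so this is the density of $\mathsf F[q,g]$. Itô's formula gives $\int\nabla g\cdot dX=Y_g-\int\Delta g\,dt$, which proves the first formula. Time reversal preserves $\mathbb W$ and $U_g$ and changes the sign of $Y_g$, which proves the second. ∎

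For $g=\log\pi$ we obtain $Z_1Q/P=f_1(X_T)e^{-Y_g}/p_0(X_0)$, which is the weight (2).

**Lemma 2 (Tilting identity).** *Let $g=\log\pi$. Let $\phi$ be smooth on $[0,T]\times\mathbb R^d$, with $A(\phi_0)$ and $B(\phi_T)$ finite. Define*

$$\tilde P=\mathsf F\Big[\frac{p_0e^{\alpha\phi_0}}{A(\phi_0)},\ g+\alpha\phi\Big],\qquad \tilde Q=\mathsf B\Big[\frac{p_1e^{(\alpha-1)\phi_T}}{B(\phi_T)},\ g+(\alpha-1)\phi\Big],$$

*and $H=\int_0^T(\partial_t\phi_t+\frac14|\nabla\phi_t|^2)(X_t)\,dt$. Then*

$$P^{1-\alpha}Q^\alpha=e^{(\alpha-1)\,[J_\alpha(\phi_0,\phi_T)-\alpha H]}\ \tilde P^{1-\alpha}\tilde Q^\alpha.\tag{8}$$

*Proof.* We use Lemma 1 to compute $(1-\alpha)\log(\tilde P/P)+\alpha\log(\tilde Q/Q)$. It has three parts.

- The initial laws contribute $\alpha(1-\alpha)[\phi_0(X_0)-\phi_T(X_T)]-(\alpha-1)J_\alpha(\phi_0,\phi_T)$.
- The terms in $Y$ contribute $\frac12(1-\alpha)\alpha Y_\phi-\frac12\alpha(\alpha-1)Y_\phi=\alpha(1-\alpha)Y_\phi$.
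- In the terms in $U$, everything linear in $\phi$ has coefficient $(1-\alpha)\alpha+\alpha(\alpha-1)=0$. This removes all dependence on $g$. Since $(1-\alpha)\alpha^2+\alpha(\alpha-1)^2=\alpha(1-\alpha)$, the quadratic terms contribute $-\frac14\alpha(1-\alpha)\int|\nabla\phi|^2dt$.

As $Y_\phi=\phi_T(X_T)-\phi_0(X_0)-\int\partial_t\phi\,dt$, the total is $\alpha(\alpha-1)H-(\alpha-1)J_\alpha(\phi_0,\phi_T)$. ∎

**Proof of Theorem 1.** Call $\phi$ a *subsolution* if it is smooth and bounded, has bounded derivatives, and satisfies $\partial_t\phi+\frac14|\nabla\phi|^2\le0$.

Let $\phi$ be a subsolution. By Girsanov's theorem, adding a bounded drift preserves non-explosion, so $\tilde P$ and $\tilde Q$ are probability measures. Since $H\le0$, integrating (8) gives, for either sign of $\alpha-1$,

$$D_\alpha(Q\|P)\ge J_\alpha(\phi_0,\phi_T)+D_\alpha(\tilde Q\|\tilde P)\ge J_\alpha(\phi_0,\phi_T).$$

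Now let $u$ be bounded and Lipschitz. Its Hopf–Lax transform is bounded and Lipschitz on $[0,\infty)\times\mathbb R^d$, and solves $\partial_tu_t+\frac14|\nabla u_t|^2=0$ almost everywhere [24, §3.3]. Let $\eta$ be a smooth probability density with compact support in $(0,1)\times\mathbb R^d$, and put

$$\phi^\varepsilon_t(x)=\int u_{t+\varepsilon s}(x+\varepsilon z)\,\eta(s,z)\,ds\,dz.$$

By Jensen's inequality, $\phi^\varepsilon$ is a subsolution. It converges uniformly to $u_t(x)$ as $\varepsilon\to0$. Hence $D_\alpha(Q\|P)\ge J_\alpha(u,u_T)$, and we take the supremum over $u$. ∎

## B The optimal path

### B.1 Two lemmas

Call a pair of measurable functions $u:\mathbb R^d\to\mathbb R$ and $v:\mathbb R^d\to[-\infty,\infty)$ *feasible* if $A(u)<\infty$ and $v(y)-u(x)\le c(x,y)$ for all $x,y$.

**Lemma 3 (Weak duality).**

*(i) Every feasible pair has $J_\alpha(u,v)\le\Lambda_\alpha$. In (3), we may require $u+|x|^2/T$ to be convex.*

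*(ii) Let $\mu$ be a law on pairs $(x,y)$ with first marginal $p_0$. Let $\omega\geq0$ be such that $\omega\mu$ has second marginal $p_1$. Then*

$$\Lambda_\alpha\le\frac1{\alpha-1}\log I,\qquad I=\int\omega^\alpha e^{\alpha(\alpha-1)c}\,d\mu.$$

*(iii) Let $(u,v)$ be feasible with $0<B(v)<\infty$. Suppose that a diffeomorphism $S$ satisfies $v(S(x))-u(x)=c(x,S(x))$ and pushes $p_0e^{\alpha u}/A(u)$ to $p_1e^{(\alpha-1)v}/B(v)$. Then $J_\alpha(u,v)=\Lambda_\alpha$, and (5) holds with minimizer $S$.*

*Proof.* (i) Clipping $u$ and $v$ to $[-n,n]$ preserves feasibility, because $c\ge0$. As $n\to\infty$, both $A$ and $B$ converge to their original values. This follows from monotone convergence where the exponent is positive and bounded convergence elsewhere. So we may assume that the pair is bounded.

Put $u'(x)=\sup_y\{v(y)-c(x,y)\}$. This function is bounded, and it is Lipschitz because only $y$ within a fixed distance of $x$ matter. The function $u'+|x|^2/T$ is a supremum of affine functions, hence convex. Finally $u'\le u$ and $u'_T\ge v$, so $J_\alpha(u,v)\le J_\alpha(u',u'_T)$.

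(ii) Let $u$ be bounded and Lipschitz, and $v=u_T$. If $\alpha>1$, Hölder's inequality gives

$$B\le\int\omega\, e^{(\alpha-1)c}\,e^{(\alpha-1)u(x)}d\mu\le I^{1/\alpha}A^{(\alpha-1)/\alpha}.$$

If $\alpha<1$, it gives

$$I\le\int\big(\omega e^{(\alpha-1)v(y)}\big)^\alpha\big(e^{\alpha u(x)}\big)^{1-\alpha}d\mu\le B^\alpha A^{1-\alpha}.$$

In both cases the claim follows from $B^\alpha A^{1-\alpha}=e^{(\alpha-1)J_\alpha(u,v)}$.

(iii) For any diffeomorphism $S'$, apply (ii) to the law of $(x,S'(x))$ with $\omega=w_{S'}$. This shows that $\Lambda_\alpha$ is at most the objective of (5) at $S'$.

For the given $S$, the change of variables formula reads $w_S\,e^{(\alpha-1)v\circ S}/B=e^{\alpha u}/A$. Therefore $w_S^\alpha e^{\alpha(\alpha-1)c}=(B/A)^\alpha e^{\alpha u}$, whose expectation under $p_0$ is $B^\alpha A^{1-\alpha}$. The objective at $S$ thus equals $J_\alpha(u,v)$, which is at most $\Lambda_\alpha$ by (i). ∎

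Part (ii), with $\omega=1$ and any coupling, shows that $\Lambda_\alpha<\infty$ for $\alpha<1$. Thus $\alpha_c\ge1$.

**Lemma 4 (Matching runs).** *Let $\rho_t$ be positive probability densities. Suppose that $\rho$ and $\phi$ are smooth on $[0,T]\times\mathbb R^d$, with*

$$\partial_t\rho+\tfrac12\operatorname{div}(\rho\nabla\phi)=0,\qquad\int_0^T\!\!\int|\nabla\phi_t|\,\rho_t\,dx\,dt<\infty.$$

*Then $\mathsf F[\rho_0,\log\rho+\phi/2]=\mathsf B[\rho_T,\log\rho-\phi/2]$. This measure has mass one and marginals $\rho_t$.*

*Proof.* By Lemma 1, the logarithm of the ratio of the two densities is

$$-\int_0^T\Big(\partial_t\log\rho+\tfrac12\Delta\phi+\tfrac12\nabla\log\rho\cdot\nabla\phi\Big)(X_t)\,dt=0.$$

It remains to exclude explosion. Let $m_t$ be the density at time $t$ of the forward run, killed when it explodes. The equality just proved, applied on $[0,t]$, shows that $m_t$ is $\rho_t$ times a survival probability of the backward run. Hence $k=1-m/\rho$ takes values in $[0,1]$.

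By Itô's formula, $m$ solves the Fokker–Planck equation in the sense of distributions. It is therefore smooth for $0<t<T$. In terms of $k$, the equation is

$$\rho\,\big(\partial_tk+\tfrac12\nabla\phi\cdot\nabla k\big)=\operatorname{div}(\rho\nabla k).$$

For a smooth compactly supported cutoff $\chi$ with $0\le\chi\le1$, integration by parts gives

$$\begin{aligned}\frac d{dt}\int\chi^2k^2\rho&=\int\Big(-2\chi^2|\nabla k|^2-4\chi k\,\nabla\chi\cdot\nabla k+k^2\chi\,\nabla\phi\cdot\nabla\chi\Big)\rho\\&\le\int\big(2|\nabla\chi|^2+|\nabla\phi|\,|\nabla\chi|\big)\rho.\end{aligned}$$

The integral $\int k_t\rho_t$ is the probability of explosion by time $t$, which tends to $0$ as $t\to0$. Integrate the inequality in time, and let $\chi\uparrow1$ with $\|\nabla\chi\|_\infty\to0$. We get $k=0$ for $t<T$. Finally, $\int\xi\,m_t$ is continuous on $[0,T]$ for every $\xi\in C_c(\mathbb R^d)$, so $m_T=\rho_T$ as well. ∎

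Taking $\phi=0$ shows that Langevin dynamics with a fixed probability density does not explode from almost any starting point. Piecewise constant families are therefore always paths.

### B.2 Proof of Theorem 2

*Step 1: an extra moment.* Suppose $1<\alpha<\alpha_c$. Choose $\beta>\alpha$ with $\Lambda_\beta<\infty$, and put $\theta=\alpha/\beta$ and $\delta=1-\theta>0$. If $(u,v)$ is feasible at order $\alpha$, then $(\theta u,\theta v)$ is feasible at order $\beta$. Since $(\beta-1)\theta=\alpha-1+\delta$, Lemma 3(i) gives

$$\mathbb E_{p_1}e^{(\alpha-1+\delta)v}\le\big(e^{\Lambda_\beta}A(u)\big)^{(\beta-1)/\beta}.\tag{9}$$

In particular, $\Lambda_\alpha<\infty$.

*Step 2: a maximizer exists.* Take a maximizing sequence $u^n$ in (3) such that $u^n+|x|^2/T$ is convex and $A(u^n)=1$. Put $v^n=u^n_T$. Since $J_\alpha(0,0)=0$, we may assume $J_\alpha(u^n,v^n)\ge0$.

The normalization bounds the integral of $(u^n)_+$ over each ball, because $p_0$ is locally bounded below. A convex function is at most its average over a ball centred at the point. Hence the $u^n$ are locally uniformly bounded above.

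For a lower bound, we find a bounded sequence $y_n$ with $v^n(y_n)\ge-C$.

- If $\alpha<1$, then $B(v^n)\le1$, which provides such a point in the unit ball.
- If $\alpha>1$, then $B(v^n)\ge1$. By (9), the functions $e^{(\alpha-1)v^n}$ are uniformly integrable under $p_1$. A fixed large ball therefore contributes at least $1/2$ to $B(v^n)$, and it contains such a point.

It follows that $u^n(x)\ge-C-c(x,y_n)$. By convexity, a subsequence converges locally uniformly to a finite function $u$, and

$$\Psi(x)=\tfrac12|x|^2+\tfrac T2u(x)$$

is convex. With $\Psi^*$ its Legendre transform, put

$$v(y)=u_T(y)=\big(|y|^2-2\Psi^*(y)\big)/T.$$

Passing to the limit in $v^n(y)\le u^n(x)+c(x,y)$ gives $\limsup v^n\le v$. Fatou's lemma gives $A(u)\le1$. For $\alpha<1$, it also gives $B(v)\le\liminf B(v^n)$. For $\alpha>1$, uniform integrability gives $B(v)\ge\limsup B(v^n)$. In both cases $J_\alpha(u,v)\ge\Lambda_\alpha$. By Lemma 3(i), the pair $(u,v)$ maximizes $J_\alpha$ among feasible pairs, and $0<B(v)<\infty$.

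*Step 3: $v$ is finite.* The set $\{v>-\infty\}$ is convex. If it were not all of $\mathbb R^d$, its complement would contain an open half-space and so have $p_1$-measure $\epsilon>0$. For $\alpha<1$, this contradicts $B(v)<\infty$.

For $\alpha>1$, consider the feasible pair $(\max(u,-M),\max(v,-M))$. It increases $A$ by at most $e^{-\alpha M}$ and $B$ by at least $\epsilon\, e^{-(\alpha-1)M}$. For large $M$ it therefore increases $J_\alpha$, a contradiction.

*Step 4: first variation.* Let $\xi\in C_c(\mathbb R^d)$ and $v^\varepsilon=(u+\varepsilon\xi)_T$, so that $|v^\varepsilon-v|\le|\varepsilon|\,\|\xi\|_\infty$. Since $\Psi^*$ is finite, $x\mapsto u(x)+c(x,y)$ is coercive. For almost every $y$, it has the unique minimizer $\nabla\Psi^*(y)$.

For such $y$, the minimizers of the perturbed problems converge to $\nabla\Psi^*(y)$. Hence $\partial_\varepsilon v^\varepsilon(y)=\xi(\nabla\Psi^*(y))$ at $\varepsilon=0$. Dominated convergence and maximality give

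$$0=\frac{d}{d\varepsilon}J_\alpha(u+\varepsilon\xi,v^\varepsilon)\Big|_{\varepsilon=0}=\alpha\Big(\int\xi(\nabla\Psi^*)\,r_1-\int\xi\,r_0\Big).$$

Thus $\nabla\Psi^*$ pushes $r_1$ to $r_0$.

*Step 5: regularity.* We use the whole-space form of Caffarelli's regularity theorem [25]. It states that if the gradient of a convex function pushes one probability density on $\mathbb R^d$ to another, and both are strictly positive and locally $C^{k,a}$ with $k\ge0$ and $0<a<1$, then this gradient is a locally $C^{k+1,a}$ diffeomorphism of $\mathbb R^d$.

The functions $u$ and $v$ are locally Lipschitz, because $\Psi$ and $\Psi^*$ are finite and convex. If they are locally $C^{k,a}$, so are $r_0$ and $r_1$. The theorem then shows that $\Psi^*$ and $\Psi$, and hence $v$ and $u$, are locally $C^{k+2,a}$. By induction they are smooth, and $S=\nabla\Psi=\mathrm{id}+\frac T2\nabla u$ is a diffeomorphism pushing $r_0$ to $r_1$. Lemma 3(iii) now proves (5).

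For $t<T$, the map $S_t=\mathrm{id}+\frac t2\nabla u$ is the gradient of a smooth strongly convex function, so it is a diffeomorphism too. For $0<t\le T$, the function $x\mapsto u(x)+|x-y|^2/t$ is convex and has the critical point $S_t^{-1}(y)$. Therefore

$$u_t(S_t(x))=u(x)+\tfrac t4|\nabla u(x)|^2,\qquad\nabla u_t(S_t(x))=\nabla u(x).\tag{10}$$

Consequently $u_t$ and $\rho_t>0$ are smooth on $[0,T]\times\mathbb R^d$, and

$$\partial_tu_t+\tfrac14|\nabla u_t|^2=0,\qquad\partial_t\rho_t+\tfrac12\operatorname{div}(\rho_t\nabla u_t)=0.$$

*Step 6: integrability.* We have $\mathbb E_{r_0}e^{-\alpha u}=1/A(u)<\infty$. We also have $\mathbb E_{r_1}e^{\delta v}<\infty$. For $\alpha>1$ this is (9). For $\alpha<1$ it holds with $\delta=1-\alpha$, since the expectation is then $1/B(v)$.

By (10), $\frac T4|\nabla u|^2=v\circ S-u$. Cauchy–Schwarz therefore gives some $\kappa>0$ such that

$$\mathbb E_{\rho_t}e^{\kappa|\nabla u_t|^2}=\mathbb E_{r_0}e^{\kappa|\nabla u|^2}<\infty\quad\text{for all }t\in[0,T].\tag{11}$$

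Equation (10) also gives $u\le u_t\circ S_t\le v\circ S$. So the integral of the function $\pi_t$ in (4) is at most $\mathbb E_{r_0}e^{-(\alpha-1/2)u}$ if $\alpha\ge\frac12$, and at most $\mathbb E_{r_1}e^{(1/2-\alpha)v}$ if $\alpha<\frac12$. Both are finite.

*Step 7: the bound is attained.* Take $g=\log\pi$ from (4) and $\phi_t=u_t$ in Lemma 2. Then $H=0$, and

$$g+\alpha\phi=\log\rho+\phi/2,\qquad g+(\alpha-1)\phi=\log\rho-\phi/2.$$

By Lemma 4 and (11), $\tilde P$ and $\tilde Q$ are the same probability measure $R$, with marginals $\rho_t$. Integrating (8) gives

$$\int P^{1-\alpha}Q^\alpha=e^{(\alpha-1)\Lambda_\alpha}.$$

It remains to check that the two original runs do not explode. On any interval of length $\ell\le4\kappa/\alpha^2$, Jensen's inequality and (11) give

$$\mathbb E_R\exp\Big(\frac{\alpha^2}4\int_t^{t+\ell}|\nabla u_s(X_s)|^2ds\Big)<\infty.$$

This is Novikov's condition on each interval of a finite partition. It implies that the Girsanov exponential which removes the drift $\alpha\nabla u_t$ from $R$ is a martingale [26, Cor. 3.5.14]. So the diffusion with drift $\nabla\log\pi_t$ does not explode when started from $r_0$. The same holds when it is started from the equivalent law $p_0$.

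For the backward run, apply this argument to $R=\tilde Q$ in reversed time, removing the drift $(\alpha-1)\nabla u_t$. Thus (4) is a path, and $D_\alpha(Q\|P)=\Lambda_\alpha(T)$. ∎

## C Consequences

**Proof of Theorem 3.** For $0<\lambda<1/(2\alpha)$, the pair $u=\lambda|x|^2$, $v=\lambda|y|^2/(1+\lambda T)$ is feasible. As $\lambda\uparrow1/(2\alpha)$, the coefficient of $|y|^2$ in $(\alpha-1)v$ increases to $(\alpha-1)/(T+2\alpha)$.

If $T<2(\alpha-1)s^2-2\alpha$, this limit exceeds $1/(2s^2)$, so $B(v)=\infty$ for some $\lambda$. Lemma 3(i) and Theorem 1 then give $D_\alpha(Q\|P)=\infty$ for every path.

Conversely, any feasible pair with $A(u)=1$ satisfies

$$1\ge e^{\alpha v(y)}\,\mathbb E_{x\sim p_0}e^{-\alpha c(x,y)}=e^{\alpha v(y)}\Big(1+\frac{2\alpha}T\Big)^{-d/2}\exp\Big(-\frac{\alpha|y|^2}{T+2\alpha}\Big).$$

Hence $B(v)\le C\,\mathbb E_{p_1}\exp\big((\alpha-1)|y|^2/(T+2\alpha)\big)$, with $C$ independent of the pair. If $T>2(\alpha-1)s^2-2\alpha$, this is finite for $\alpha$ and for slightly larger orders. So $\alpha<\alpha_c$, and Theorem 2 applies. ∎

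**Proof of Theorem 4.** *Upper bounds.* Apply Lemma 3(ii) with $\omega=1$ and an optimal coupling $\mu$. For $\alpha=\frac12$, Jensen's inequality gives $\Lambda_{1/2}\le W_2^2/(2T)$. With Theorem 2 and (1), this proves the first claim.

Under the tail assumption, $\Lambda_3<\infty$ for large $T$, so $\alpha_c>2$. By dominated convergence,

$$T\,\mathcal E^*_{\rm IS}\le T\int\big(e^{2|x-y|^2/T}-1\big)d\mu\longrightarrow2W_2^2.$$

*Lower bounds for IS and GB.* Kantorovich duality [27, Thm. 5.10], with the reduction to Lipschitz functions used in Lemma 3(i), states that

$$W_2^2=\sup_{u\text{ bounded Lipschitz}}\big(\mathbb E_{p_1}u_1-\mathbb E_{p_0}u\big).$$

Mollifying as in Appendix A, we obtain a subsolution $\psi$ on $[0,1]$ for which $\Gamma=\mathbb E_{p_1}\psi_1-\mathbb E_{p_0}\psi_0$ is arbitrarily close to $W_2^2$. Then $\phi_t=\psi_{t/T}/T$ is a subsolution on $[0,T]$, and

$$J_\alpha(\phi_0,\phi_T)=\alpha\Gamma/T+O(T^{-2}).$$

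The proof of Theorem 1 with $\alpha=2$ and $\alpha=\frac12$ gives the matching lower bounds. RevIS follows by exchanging $p_0$ and $p_1$.

*Lower bound for NCE.* Here (1) would lose a factor of two, so we use (8) on a restricted event. We have

$$\tfrac14\mathcal E_{\rm NCE}\ge1-\mathrm{HM}=\int\frac{(P-Q)^2}{2(P+Q)}.\tag{12}$$

It suffices to consider sequences of paths with $T\to\infty$ for which this quantity is $O(1/T)$. Fix $\epsilon>0$ and let $G=\{|\log(Q/P)|\le\epsilon\}$. Outside $G$, the integrand in (12) is at least $\frac12\tanh^2(\epsilon/2)(P+Q)$. Hence $P(G^c)+Q(G^c)=O(1/T)$.

Take $\alpha=\frac12$ and the subsolution $\phi$ above. The ratio $\tilde P/P$ is $1+O(1/T)$ times the stochastic exponential of a martingale whose quadratic variation is at most $C/T$. The Burkholder–Davis–Gundy inequality gives $\|\tilde P/P-1\|_{L^4(P)}=O(T^{-1/2})$, uniformly over paths. By Hölder's inequality,

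$$|\tilde P(G)-P(G)|=|\tilde P(G^c)-P(G^c)|=O(T^{-1/2}\,T^{-3/4})=o(1/T).$$

The same holds for $\tilde Q$ and $Q$. Identity (8) gives $\sqrt{PQ}\le e^{-J_{1/2}(\phi_0,\phi_T)/2}(\tilde P+\tilde Q)/2$. Therefore

$$\frac12\int_G(\sqrt P-\sqrt Q)^2=\frac{P(G)+Q(G)}2-\int_G\sqrt{PQ}\ \ge\ \frac\Gamma{4T}-o(1/T).$$

On $G$, the integrand in (12) is at least $\frac12(1+\operatorname{sech}(\epsilon/2))(\sqrt P-\sqrt Q)^2$. Hence

$$\liminf_{T\to\infty}T\,\mathcal E_{\rm NCE}\ge\big(1+\operatorname{sech}(\epsilon/2)\big)\Gamma.$$

Let $\epsilon\to0$ and $\Gamma\to W_2^2$. ∎

**Proof of Theorem 5.** The Hopf–Lax transform of $\sum_iu(x_i)$ is $\sum_iu_T(y_i)$. By Theorem 1, every path on $\mathbb R^{nd}$ therefore has $D_\alpha\ge n\Lambda_\alpha$. For $\alpha<\alpha_c$, the product of optimal paths attains this bound. This proves the claim for IS.

Let $C^*=\sup_{0<\alpha<1}(1-\alpha)\Lambda_\alpha$. Since $\int\min(P,Q)\le\mathrm{HM}\le2\int\min(P,Q)$, it suffices to find the best exponential rate of $\int\min(P,Q)$. The inequality $\min(P,Q)\le P^{1-\alpha}Q^\alpha$ gives $\int\min(P,Q)\le e^{-nC^*}$ for every path.

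For the converse, associate with each path $\pi$ on one factor the function $k_\pi(\alpha)=-\log\int P^{1-\alpha}Q^\alpha$. It is continuous and concave on $[0,1]$, and vanishes at both ends. By Theorems 1 and 2, $\inf_\pi k_\pi(\alpha)=(1-\alpha)\Lambda_\alpha$ for $0<\alpha<1$.

The minimax theorem, applied on the convex hull of these functions, gives

$$\inf_k\max_{\alpha\in[0,1]}k(\alpha)=\max_{\alpha\in[0,1]}\inf_kk(\alpha)=C^*.$$

So for $\epsilon>0$ there are paths $\pi^1,\dots,\pi^m$, with repetitions allowed, such that $\max_\alpha\sum_ik_{\pi^i}(\alpha)\le m(C^*+\epsilon)$. Use them cyclically on the $n$ factors.

Chernoff's theorem [28] states that for equivalent laws $P'$ and $Q'$,

$$-\frac1j\log\int\min(P'^{\otimes j},Q'^{\otimes j})\longrightarrow\max_{\alpha\in[0,1]}\Big(-\log\int P'^{\,1-\alpha}Q'^{\,\alpha}\Big).$$

Apply it to blocks of $m$ factors. The incomplete block costs only a constant factor, since the overlap $\int\min(P,Q)$ of a product is at least the product of the overlaps. We obtain $\int\min(P,Q)\ge e^{-n(C^*+\epsilon)-o(n)}$, and $\epsilon$ is arbitrary. ∎

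**Proof of Theorem 6.** (a) In Theorem 1, use test functions that depend only on the first $d$ coordinates.

(b) Let $\psi$ be a subsolution on $[0,T/\gamma]$ and put $\phi_t=\psi_{t/\gamma}$. Define

$$M=\frac1{2\gamma}\int_0^T\nabla\phi_t(X_t)\cdot\big(dV_t-\nabla\log\pi_t(X_t)\,dt\big),\qquad \Theta=\frac1{4\gamma}\int_0^T|\nabla\phi_t(X_t)|^2dt.$$

The function $t\mapsto\nabla\phi_t(X_t)$ is $C^1$, so $M$ is defined trajectory by trajectory through integration by parts. The chain rule gives $Y_\phi=\int\nabla\phi_t(X_t)\cdot V_t\,dt$.

By Girsanov's theorem, adding the force $a\nabla\phi$ multiplies $P$ by $\exp(aM+aY_\phi/2-a^2\Theta)$. Reversing time and velocities preserves $M$ and $\Theta$ and changes the sign of $Y_\phi$. So adding $b\nabla\phi$ multiplies $Q$ by $\exp(bM-bY_\phi/2-b^2\Theta)$.

Take $a=\alpha$ and $b=\alpha-1$, and tilt the initial laws as in Lemma 2. The terms in $M$ cancel. With densities taken relative to $P+Q$, we obtain (8) with

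$$H=\int_0^T\Big(\partial_t\phi_t+\frac1{4\gamma}|\nabla\phi_t|^2\Big)(X_t)\,dt\le0.$$

The proof of Theorem 1 now applies with duration $T/\gamma$. ∎

## D Gaussian computations

In each case we verify the conditions of Lemma 3(iii).

**Change of mean.** Let $u(x)=a\cdot x$ with $a=2m/(T+2)$. Then $u_t(y)=a\cdot y-t|a|^2/4$, and

$$r_0=\mathcal N(\alpha a,I),\qquad r_1=\mathcal N(m+(\alpha-1)a,I).$$

The translation $S(x)=x+Ta/2$ pushes $r_0$ to $r_1$. Hence

$$\Lambda_\alpha=\alpha\big(a\cdot m-(T+2)|a|^2/4\big)=\frac{\alpha|m|^2}{T+2}.$$

The path (4) has identity covariance and mean $\alpha a+ta/2-(\alpha-\frac12)a=(t+1)a/2$.

**Change of scale.** Let $u(x)=\lambda|x|^2$ with $b=1+\lambda T>0$. Then $S(x)=bx$ and $u_T(y)=\lambda|y|^2/b$. The precisions of $r_0$ and $r_1$ are $1-2\alpha\lambda$ and $\sigma^{-2}-2(\alpha-1)\lambda/b$. So Lemma 3(iii) applies when

$$b^2/\sigma^2-2(\alpha-1)\lambda b=1-2\alpha\lambda>0.\tag{13}$$

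Evaluating the Gaussian integral in (5) then gives

$$e^{(\alpha-1)\Lambda_\alpha/d}=\Big(\frac b\sigma\Big)^\alpha\Big[1-\alpha+\frac{\alpha b^2}{\sigma^2}-\frac{2\alpha(\alpha-1)(b-1)^2}T\Big]^{-1/2}.\tag{14}$$

For $\alpha=\frac12$, the equality in (13) gives $b^2=\sigma^2(T+1)/(T+\sigma^2)$. Its left side is positive if $\lambda\ge0$, and its right side is positive if $\lambda<0$. So (13) holds, and substituting in (14) gives (6).

For $\alpha=2$, put $z=1/b$. The bracket in (7) has maximum $2/\sigma^2-4/(T+4)$, which is positive when $T>2\sigma^2-4$. The maximum in (7) is then positive and attained at some $z>0$. Stationarity at that point reads

$$\sigma^{-2}=z^2+2(1-z)(1-2z)/T,$$

which is the equality in (13). At this point the bracket in (7) equals $z^2(1-4\lambda)$, so $1-4\lambda>0$. Thus (13) holds, and (14) gives (7).
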